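\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\textup{dist}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\gs}{\gamma_{\textup{sys}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sn}[1]{\|#1\|_{\ell_2}}

\title{A Short Proof of Spatial Decay of the LQR Gain for Stable Networks with Exponentially Decaying Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the discrete time LQR problem on a network of $N$ agents whose system and cost matrices are spatially exponential decaying (SED). Zhang, Li and Li showed that, for an open-loop stable plant and a positive definite stage cost, the optimal gain $K$ is SED as well, with a rate that loses a polylogarithmic factor in $N$. We give a short, elementary proof of their theorem. It multiplies one optimal trajectory by a weight that grows with distance and bounds the cost of the result by a telescoping sum. When the norms and the decay, stability and definiteness constants of the problem are held fixed, the prefactor we obtain is independent of $N$ and the rate is at least of order $1/\ln N$. On graphs of uniformly subexponential growth the rate is independent of $N$ too. An example on trees shows that the logarithm cannot be removed in general if the prefactor is polynomial in $N$. The argument also covers unstable plants, with constants depending on a stabilizing gain that need not be SED.
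\end{abstract}

\section{Introduction}
In a large networked system, an agent usually has to act on what it can learn from agents nearby. The centralized linear quadratic regulator (LQR), $u_t=-Kx_t$, ignores this restriction, and its gain is typically dense. Whether a local controller can imitate it depends on how fast the block $[K]_{ij}$ shrinks as agents $i$ and $j$ move apart.

Decay of the optimal gain was established for spatially invariant systems in \cite{bamieh}. A more general class was treated in \cite{motee}, subject to the correction in \cite{curtain}. On finite graphs with \emph{sparse} system matrices, Shin et al.\ \cite{shin} proved exponential decay under stabilizability and detectability. They bound the singular values of a space-time KKT matrix and apply a decay estimate for inverses of the type in \cite{demko}. More recent work obtains decay in both space and time for couplings of finite range \cite{zhou}, and decay of sensitivities for decoupled nonlinear dynamics \cite{sperl}.

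Zhang, Li and Li \cite{zll} allow all the matrices to be dense, asking only that they be spatially exponential decaying (SED). Their main theorem states that $K$ is then SED if the plant is open-loop stable. The proof passes to disturbance response controllers of finite memory and derives a block linear system for the best one. It shows that a Lyapunov solution, and hence the coefficients of this system, are SED. It then bounds the spectrum of the system, inverts it by a Neumann series, and returns to $K$ through a separate approximation theorem (see \cite{zzll}). Three truncation levels are tuned along the way. The resulting rate is of order $1/\ln^2N$, and the authors ask whether the dependence on $N$ is real.

\noindent\textbf{Our Contributions.}
We prove the main theorem of \cite{zll} from one matrix lemma and two inequalities (Theorem~\ref{thm:main}). The proof occupies Sections~\ref{sec:weights} and~\ref{sec:proof}, and all it takes from control theory is the textbook solution of the LQR problem. It needs no reparameterization, no truncation and no decay estimate for an inverse. It also removes $N$ from the prefactor and leaves at most one logarithm in the rate. Changing one step gives the extension to unstable plants, without the assumption in \cite{zll} that some stabilizing gain is SED (Corollary~\ref{coro:unstable}). Finally, for prefactors polynomial in $N$ and with the other constants fixed, the remaining logarithm is necessary on some graphs (Proposition~\ref{prop:log}), while it disappears on graphs such as cycles and grids (Remark~\ref{rmk:N}).

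The work closest to ours in method concerns partial differential equations. Deducing decay from an exponentially weighted estimate goes back to Combes and Thomas \cite{combes} and Agmon \cite{agmon}. The idea of weighting an optimality system, pairing state with costate, and absorbing the error is used for decay in time by Gr\"une, Schaller and Schiela \cite{gss}, and for decay in space by G\"ottlich et al.\ \cite{gsw,gosw}. We borrow this strategy. For differential operators the error caused by the weight comes from the product rule. What we add is a weight suited to dense SED matrices (Lemma~\ref{lem:weights}), and a direct estimate for a single trajectory that yields the theorem of \cite{zll}.

\noindent\textbf{Notations:}
$\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $[x;u]$ stacks two vectors. For a sequence $x=(x_t)_{t\ge0}$ we write $\sn{x}^2=\sum_t\|x_t\|^2$. We use the Schur test in block form: if all row sums and column sums of the array $(\|[X]_{kl}\|)_{k,l}$ are at most $\beta$, then $\|X\|\le\beta$.

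\section{Problem Settings and Preliminaries}\label{sec:setting}
We adopt the setting of \cite{zll}. The set of agents $[N]=\{1,\dots,N\}$ carries a distance $\dist\ge0$ that is symmetric, vanishes on the diagonal and satisfies the triangle inequality. The main example is a graph distance. Every state and input coordinate belongs to one agent, and $[X]_{ij}$ is the submatrix of $X$ with the rows of agent $i$ and the columns of agent $j$. With $Q,R$ symmetric and the stage cost
\[
\phi(x,u):=x^\top Qx+u^\top Ru+2u^\top Sx,
\]
the problem is
\begin{equation}\label{eq:lqr}
\min\ \lim_{T\to\infty}\frac1T\,\mathbb{E}\sum_{t=0}^{T-1}\phi(x_t,u_t)
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t,\quad w_t\sim\mathcal N(0,I)\ \text{i.i.d.}
\end{equation}

\begin{assump}[Positive definite cost]\label{as:cost}
$Q\succ0$ and $\mu:=\lmin(R-SQ^{-1}S^\top)>0$.
\end{assump}

We recall the classical solution \cite{anderson,lancaster}. If Assumption~\ref{as:cost} holds and $(A,B)$ is stabilizable, the optimal controller is $u_t=-Kx_t$, where $K$ and the cost-to-go matrix $P\succeq0$ satisfy the Riccati equations
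\begin{equation}\label{eq:riccati}
(R+B^\top PB)K=B^\top PA+S,\qquad P=Q+A^\top PA-(A^\top PB+S^\top)K.
\end{equation}
The matrix $F:=A-BK$ has spectral radius less than one, and $\xi^\top P\xi$ is the minimum of $\sum_{t\ge0}\phi(x_t,u_t)$ over noise-free trajectories starting at $\xi$.

Rearranged, \eqref{eq:riccati} and the definition of $F$ read
\begin{equation}\label{eq:H}
\cH\begin{bmatrix}I\\-K\\PF\end{bmatrix}=\begin{bmatrix}P\\0\\F\end{bmatrix},
\qquad\text{where}\quad
\cH:=\begin{bmatrix}Q&S^\top&A^\top\\S&R&B^\top\\A&B&0\end{bmatrix}.
\end{equation}

\subsection{Spatially exponential decaying structure}
\begin{definition}[SED \cite{zll}]
We call $X$ $(c,\gamma)$-SED if $\|[X]_{ij}\|\le c\,e^{-\gamma\dist(i,j)}$ for all $i,j\in[N]$.
\end{definition}

\begin{assump}[SED system]\label{as:sed}
The matrices $A,B,Q,R,S$ are SED with a common rate $\gs>0$ and respective prefactors $a,b,q,r,s$, where $a,b,q,r\ge1$ and $s>0$.
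\end{assump}

We summarize the data by three numbers:
\begin{equation}\label{eq:chV}
\begin{gathered}
c:=q+r+2(a+b+s),\qquad h:=1+\|A\|+\|B\|+\|Q\|+\|R\|+\|S\|,\\
V:=\max_{k\in[N]}\sum_{l\in[N]}e^{-\gs\dist(k,l)/2}.
\end{gathered}
\end{equation}
Each row and column of $\cH$ corresponds to a state or input coordinate, and so belongs to an agent. For this partition $\cH$ is $(c,\gs)$-SED. Also $\|\cH\|\le h$ and $1\le V\le N$.

\section{Main Results}\label{sec:main}
We begin with stable plants, then treat unstable ones, and end with a limit on how far the rate can be improved.

\subsection{For open-loop exponentially stable systems}
Given $\tau\ge1$ and $\rho>0$, a square matrix $X$ is \emph{$(\tau,e^{-\rho})$-stable} if $\|X^t\|\le\tau e^{-\rho t}$ for all $t\ge0$.

\begin{assump}[Open-loop stability]\label{as:stable}
$A$ is $(\tau,e^{-\rho})$-stable.
\end{assump}

\begin{theorem}\label{thm:main}
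Let Assumptions~\ref{as:cost}, \ref{as:sed} and~\ref{as:stable} hold, and put
\[
g:=\frac{\tau}{1-e^{-\rho}},\qquad \nu:=1+\|Q\|+\frac{(1+\|B\|)^2}{\mu}.
\]
Then the optimal gain $K$ of \eqref{eq:lqr} is $(c_K,\gamma_K)$-SED with
\[
c_K=2\sqrt{1+\frac{g^2\|Q\|}{\mu}},\qquad
\gamma_K=\frac{\gs}{128\,g^2\nu h\ln(9cV)}\ \ge\ \frac{\gs}{128\,g^2\nu h\ln(9cN)}.
\]
\end{theorem}

\begin{remark}[Comparison with \cite{zll}]\label{rmk:compare}
We have $g\le2\tau/(1-e^{-2\rho})$ and $\|A\|\le\tau$. Hence $c_K$ is bounded by a polynomial in $\tau$, $(1-e^{-2\rho})^{-1}$, $\mu^{-1}$ and $\|Q\|$. The ratio $\gs/\gamma_K$ is bounded by a polynomial in these quantities, $\|B\|$, $\|R\|$, $\|S\|$ and $\ln\max\{N,a,b,q,r,s\}$. This gives Theorem~1 of \cite{zll}. In particular, as there, no lower bound on $\lmin(Q)$ enters. The rate in \cite{zll} carries a further factor $\rho$, which in its explicit version is $\rho/(\rho+\ln(aN))\le1$. We do not incur this loss. We also do not need $\tau$ and $\rho$ to be stability constants for $A-BK$, as they are in \cite{zll}.

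The explicit polynomials produced by the two proofs differ, and we do not claim that ours are smaller for every instance. When the norms and SED constants of the data are of order one and $\rho\le1$, the explicit rate in the appendix of \cite{zll} is at most of order $\mu\rho^3/(\tau^2\ln^2N)$, and ours is at least of order $\mu\rho^2/(\tau^2\ln N)$.
\end{remark}

\begin{remark}[Dependence on $N$]\label{rmk:N}
Suppose that $\dist$ is a graph distance and that, for each $d$, at most $C_0e^{\gs d/4}$ agents lie at distance $d$ from any given agent. Then $V\le C_0/(1-e^{-\gs/4})$, and $N$ disappears from Theorem~\ref{thm:main}. This covers every family of uniformly subexponential growth, such as cycles and grids of fixed dimension. The bound is uniform over such a family provided that $\gs,c,h,\mu,\tau,\rho$ are.
\end{remark}

\subsection{Extension to unstable systems}
Let $W:=\left[\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\right]$ and $\omega:=\lmin(W)$, which is positive under Assumption~\ref{as:cost}.

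\begin{coro}[of the proof of Theorem~\ref{thm:main}; Appendix~\ref{apdx:unstable}]\label{coro:unstable}
Let Assumptions~\ref{as:cost} and~\ref{as:sed} hold, and let $K_0$ be any matrix for which $A-BK_0$ is $(\tau,e^{-\rho})$-stable. Put $g_0:=(1+\|K_0\|)\tau/(1-e^{-\rho})$ and $\nu_0:=(1+h)^2/\omega$. Then $K$ is $(c_K,\gamma_K)$-SED with
\[
c_K=2\sqrt{1+\frac{g_0^2h}{\mu}},\qquad \gamma_K=\frac{\gs}{128\,g_0^2\nu_0h\ln(9cV)}.
\]
\end{coro}

Here $\|A\|\le\tau+\|B\|\|K_0\|$, and block inversion of $W$ gives
\[
\frac1\omega\le\frac1{\lmin(Q)}+\frac1\mu\Big(1+\frac{\|S\|^2}{\lmin(Q)^2}\Big).
\]
So we recover Corollary~1 of \cite{zll} without its requirement that $K_0$ be SED. For sparse systems, it was already known from \cite{shin} that the stabilizing gain need not be local.

\subsection{Necessity of the logarithmic factor}
\begin{prop}[Appendix~\ref{apdx:log}]\label{prop:log}
There is a sequence of problems on trees, with $N\to\infty$, that satisfy Assumptions~\ref{as:cost}--\ref{as:stable} with fixed $\gs,a,b,q,r,s,\tau,\rho$ and with $\mu\ge1$, $h\le7$, for which the following holds. If the optimal gains are $(c_N,\gamma_N)$-SED and $c_N$ is bounded by a polynomial in $N$, then $\gamma_N=O(1/\ln N)$.
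\end{prop}

\section{Proof Enabler: Weights on Thick Shells}\label{sec:weights}
We want a weight that grows exponentially with the distance from an agent $j$ and nearly commutes with $\cH$. We cut the network into shells around $j$ and keep the weight constant on each. The shells are so thick that the coupling between non-adjacent ones is small even after summing over all agents. This thickness is the only source of the logarithm in Theorem~\ref{thm:main}.

Fix $j\in[N]$ and $\theta\in(0,1]$. Define the thickness and the shell index by
\[
\Delta:=\frac{2\ln(9cV)}{\gs},\qquad \sigma(k):=\Big\lfloor\frac{\dist(k,j)}{\Delta}\Big\rfloor .
\]
Let $D$ be the diagonal matrix that multiplies the coordinates of agent $k$ by $e^{\theta\sigma(k)}$. We use the same letter whether $D$ acts on states, inputs or stacked vectors.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:sed}, $\|D\cH D^{-1}-\cH\|\le8\theta h$.
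\end{lemma}
\begin{proof}
For $n\in\mathbb Z$, let $\Pi_n$ project onto the coordinates of the agents with $\sigma(k)=n$. Put $\cH_m:=\sum_n\Pi_{n+m}\cH\Pi_n$. Then $\cH=\sum_m\cH_m$ and $D\cH_mD^{-1}=e^{\theta m}\cH_m$. We claim that
\begin{equation}\label{eq:Hm}
\|\cH_m\|\le 9^{1-|m|}h\qquad(m\ne0).
\end{equation}
For $|m|=1$ this follows from $\|\cH_my\|^2=\sum_n\|\Pi_{n+m}\cH\Pi_ny\|^2\le h^2\|y\|^2$.

Let $|m|\ge2$. By the triangle inequality, a nonzero block $[\cH_m]_{kl}$ has $\dist(k,l)\ge(|m|-1)\Delta$. Hence
\[
\|[\cH_m]_{kl}\|\le c\,(9cV)^{1-|m|}\,e^{-\gs\dist(k,l)/2}.
\]
The Schur test gives $\|\cH_m\|\le cV(9cV)^{1-|m|}\le9^{1-|m|}$, which proves \eqref{eq:Hm}.

By convexity, $|e^{\theta m}-1|\le e^{\theta|m|}-1\le\theta e^{|m|}$. Therefore
\[
\|D\cH D^{-1}-\cH\|\le\sum_{m\ne0}|e^{\theta m}-1|\,\|\cH_m\|
\le2\theta h\sum_{m\ge1}e^m9^{1-m}=\frac{18e}{9-e}\,\theta h\le8\theta h.\qedhere
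\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We weight an optimal trajectory that starts at agent $j$. We then bound its cost $J$ in terms of its size $Y$, and its size in terms of its cost. Fix $j$, and take $D$ as above with
\[
\epsilon:=\frac1{8g^2\nu},\qquad\theta:=\frac{\epsilon}{8h}.
\]

\paragraph{Step 1: Weighting the optimal trajectory}
Let $\xi$ be a unit state vector supported on agent $j$, so that $D\xi=\xi$. In this section we write
\[
x_t:=DF^t\xi,\qquad u_t:=-DKF^t\xi,\qquad p_t:=DPF^t\xi,\qquad y_t:=[x_t;u_t;p_{t+1}].
\]
These sequences decay geometrically because $F$ is stable. So
\[
Y:=\sn{y}\qquad\text{and}\qquad J:=\sum_{t\ge0}\phi(x_t,u_t)
\]
are finite. Multiplying \eqref{eq:H} by $D$ on the left and by $F^t\xi$ on the right gives $[p_t;0;x_{t+1}]=D\cH D^{-1}y_t$. By Lemma~\ref{lem:weights}, the right side equals $\cH y_t+\delta_t$ with $\|\delta_t\|\le\epsilon\|y_t\|$. Writing $\delta_t=[\delta^1_t;\delta^2_t;\delta^3_t]$, we have
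\begin{align}
p_t&=Qx_t+S^\top u_t+A^\top p_{t+1}+\delta_t^1,\label{eq:p}\\
0&=Sx_t+Ru_t+B^\top p_{t+1}+\delta_t^2,\label{eq:u}\\
x_{t+1}&=Ax_t+Bu_t+\delta_t^3.\label{eq:x}
\end{align}

\paragraph{Step 2: The cost telescopes}
Take the inner products of \eqref{eq:p}, \eqref{eq:u} and \eqref{eq:x} with $x_t$, $u_t$ and $-p_{t+1}$ respectively, and add. The terms containing $A$ and $B$ cancel, which leaves
\[
\phi(x_t,u_t)\le x_t^\top p_t-x_{t+1}^\top p_{t+1}+\epsilon\|y_t\|^2 .
\]
Since $D\xi=\xi$, we have $x_0^\top p_0=\xi^\top P\xi$. Summing over $t$ gives
\begin{equation}\label{eq:first}
J\le\|P\|+\epsilon Y^2.
\end{equation}

\paragraph{Step 3: The cost controls the trajectory}
Put $v_t:=Qx_t+S^\top u_t$. Completing the square gives $\phi(x_t,u_t)=v_t^\top Q^{-1}v_t+u_t^\top(R-SQ^{-1}S^\top)u_t$, so
\begin{equation}\label{eq:square}
J\ge\frac{\sn{v}^2}{\|Q\|}+\mu\sn{u}^2.
\end{equation}
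Solve \eqref{eq:x} forward and \eqref{eq:p} backward in time:
\[
x_t=A^t\xi+\sum_{k=0}^{t-1}A^k(Bu_{t-1-k}+\delta^3_{t-1-k}),\qquad
p_t=\sum_{k\ge0}(A^\top)^k(v_{t+k}+\delta^1_{t+k}).
\]
As $\sum_k\|A^k\|\le g$, the triangle inequality in $\ell_2$ yields
\[
\sn{x}\le g\big(1+\|B\|\sn{u}+\epsilon Y\big),\qquad \sn{p}\le g\big(\sn{v}+\epsilon Y\big).
\]
By Cauchy--Schwarz and \eqref{eq:square}, $(1+\|B\|)\sn{u}+\sn{v}\le\sqrt{\nu J}$. Since $Y\le\sn{x}+\sn{u}+\sn{p}$ and $g\ge1$, we obtain
\begin{equation}\label{eq:second}
Y\le g\big(1+\sqrt{\nu J}+2\epsilon Y\big).
\end{equation}

\paragraph{Step 4: Combining the two inequalities}
Because $g,\nu\ge1$, we have $2g\epsilon\le\frac14$. So \eqref{eq:second} gives $Y\le\frac43g(1+\sqrt{\nu J})$, and hence $Y^2\le4g^2(1+\nu J)$. Inserting this in \eqref{eq:first},
\[
J\le\|P\|+\frac1{2\nu}+\frac J2,\qquad\text{that is,}\qquad J\le2\|P\|+\frac1\nu .
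\]
By \eqref{eq:square} and $\mu\nu\ge1$,
\[
\|DK\xi\|^2=\|u_0\|^2\le\frac J\mu\le1+\frac{2\|P\|}{\mu}.
\]
This holds for every unit $\xi$ supported on agent $j$. The weight of agent $i$ is $e^{\theta\sigma(i)}\ge e^{-\theta}e^{\theta\dist(i,j)/\Delta}$, and $e^\theta\le e^{1/64}\le\sqrt2$. Therefore
\begin{equation}\label{eq:final}
\|[K]_{ij}\|\le2\sqrt{1+\|P\|/\mu}\;e^{-\theta\dist(i,j)/\Delta}.
\end{equation}
Here $\theta/\Delta=\gamma_K$. Finally, the optimal cost is at most the cost of the zero input, so $\|P\|\le\|Q\|\sum_t\|A^t\|^2\le g^2\|Q\|$. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusions and Future Directions}
For a stable SED plant with a positive definite SED cost, spatial decay of the LQR gain follows from two inequalities for one weighted trajectory. Apart from the norms and constants of the data, the size of the network enters only through $\ln(9cV)$. This quantity stays bounded under uniformly subexponential growth. Its worst-case order $\ln N$ cannot be improved for prefactors polynomial in $N$.

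We have not determined the best dependence of the rate on $\tau$, $\rho$ and $\mu$. It would also be interesting to carry the argument over to constrained or output feedback problems with dense couplings.

\appendices
\section{Proof of Corollary~\ref{coro:unstable}}\label{apdx:unstable}
We repeat Section~\ref{sec:proof} with $g_0,\nu_0$ in place of $g,\nu$. Stability of $A$ was used there only for \eqref{eq:second} and for the bound on $\|P\|$. Step~4 also needs $g_0,\nu_0,\mu\nu_0\ge1$. These hold because $\omega\le h$ and $\omega\le\mu$, the latter since $u^\top(R-SQ^{-1}S^\top)u=\min_x\phi(x,u)\ge\omega\|u\|^2$.

Put $A_0:=A-BK_0$ and $z_t:=[x_t;u_t]$, so that $J\ge\omega\sn{z}^2$. Subtracting $K_0^\top$ times \eqref{eq:u} from \eqref{eq:p} gives
\[
p_t=A_0^\top p_{t+1}+\begin{bmatrix}I&-K_0^\top\end{bmatrix}\big(Wz_t+[\delta_t^1;\delta_t^2]\big).
\]
Solving backward as before, $\sn{p}\le g_0(h\sn{z}+\epsilon Y)$. Thus
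\[
Y\le\sn{z}+\sn{p}\le g_0\big((1+h)\sn{z}+\epsilon Y\big)\le g_0\big(\sqrt{\nu_0J}+\epsilon Y\big).
\]
This implies \eqref{eq:second}, and Step~4 gives \eqref{eq:final}. Comparing the optimal cost with that of the feedback $u=-K_0x$ gives $\|P\|\le h(1+\|K_0\|)^2\sum_t\|A_0^t\|^2\le g_0^2h$.\qed

\section{Proof of Proposition~\ref{prop:log}}\label{apdx:log}
Let $n\ge3$ and $L:=\lfloor\ln n\rfloor$. Take a path with vertices $0,1,\dots,nL$, and for $k=0,\dots,n$ attach a group $G_k$ of $n$ leaves to vertex $kL$. The number $N$ of vertices of this tree satisfies $n^2\le N\le3n^2$. Let $C$ be the $N\times N$ matrix whose entries are $1/(2n)$ for pairs of leaves in consecutive groups, and zero otherwise. It is symmetric and nonnegative with row sums at most one, so $\|C\|\le1$.

Give each agent two states and one input. Listing all first states before all second states, set
\[
A=\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad Q=I,\qquad S=0,\qquad R=2I-C.
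\]
Then $I\preceq R\preceq3I$, so $\mu\ge1$ and $h\le7$. As $\|A\|=1$ and $A^2=0$, the matrix $A$ is $(e,e^{-1})$-stable. Only $R$ couples different agents. Leaves in consecutive groups are at distance $L+2$, and $1/(2n)\le e^{-L}/2\le4e^{-(L+2)}$. So Assumption~\ref{as:sed} holds with $\gs=a=b=q=s=1$ and $r=4$.

Substitution shows that \eqref{eq:riccati} is solved by
\[
K=\begin{bmatrix}(I+R)^{-1}&0\end{bmatrix},\qquad P=\begin{bmatrix}2I-(I+R)^{-1}&0\\0&I\end{bmatrix}.
\]
Since $(A-BK)^2=0$, this is the unique stabilizing solution, and $K$ is the optimal gain.

Every term of the series $(I+R)^{-1}=\sum_{k\ge0}3^{-k-1}C^k$ is entrywise nonnegative. Take $i\in G_n$ and $j\in G_0$. Choosing one leaf in each of the $n-1$ groups between them gives $(C^n)_{ij}=n^{n-1}(2n)^{-n}$. Hence
\[
\|[K]_{ij}\|\ge\frac{6^{-n}}{3n},\qquad\text{while}\qquad\dist(i,j)=nL+2.
\]
If $K$ is $(c_N,\gamma_N)$-SED, it follows that
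\[
\gamma_N\le\frac{n\ln6+\ln(3nc_N)}{nL+2}.
\]
When $c_N$ is bounded by a polynomial in $N$, the right side is $O(1/L)=O(1/\ln N)$.\qed

\end{document}
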